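# A Short Proof of Recovery for Sparse Fourier Transforms of $q$-ary Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $q$-SFT algorithm of Erginbas, Kang, Aghazadeh and Ramchandran recovers a randomly supported $S$-sparse Fourier transform on $\mathbb Z_q^n$, where $S=O(q^{n\delta})$ and $\delta<1$. It uses $O(Sn)$ samples and $O(Sn^2\log q)$ operations, and fails with probability $O(1/S)$. The known analysis combines density evolution, a tree approximation, martingale concentration and graph expansion, and treats $\delta>1/3$ separately. We replace these steps by one union bound, valid for every $\delta<1$ and every $q$. We choose the subsampling so that a few bins pin down a frequency. Any obstruction to peeling then contains a connected set together with several points that it pins, and such configurations are easy to count. One fourth-moment estimate gives the noise-robust guarantee as well. We also show that the original noiseless test needs an unstated genericity condition on the coefficients, and that $O(\log S)$ further offsets remove it.

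## I. Introduction

A function of length-$n$ sequences over a $q$-ary alphabet has the Fourier expansion

$$f[x]=\sum_{k\in\mathbb Z_q^n}F[k]\,\omega^{\langle x,k\rangle},\qquad x\in\mathbb Z_q^n,\quad \omega=e^{2\pi \mathrm i/q}. \tag{1}$$

In general, finding $F$ takes all $N=q^n$ values of $f$. When only $S$ coefficients are nonzero, the $q$-SFT algorithm [1] needs far fewer. It subsamples $f$ in $C=O(1)$ ways, each of which hashes the frequencies linearly into $B=O(S)$ bins. It then *peels*: a frequency that is alone in a bin is read off and subtracted from all of its bins.

The main task of the analysis is to show that peeling does not get stuck. The difficulty is that a frequency carries only $\log N$ bits of randomness. Once $B^C>N$, its $C$ hash values cannot be independent.

We make use of this dependence. If $B/S$ is a large constant, then connected clusters of colliding frequencies become exponentially rare as their size grows. If a few bins also determine a frequency, then a cluster on which peeling is stuck has several members that are almost determined by the others. Each such member contributes a polynomially small factor to the probability, so a constant number of them is enough.

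### A. Contribution

- We prove the noiseless recovery theorem [1, Theorem 1], with the same algorithm, complexities and failure probability, for all $\delta<1$ and all $q\ge2$. The whole probabilistic argument is the count in Appendix C.
- We prove both parts of the robust theorem [1, Theorem 2] at any constant signal-to-noise ratio. One separation estimate replaces the analyses of false, missed and crossed verification, including their central limit approximation.
- The noiseless statement in [1] places no condition on the coefficient values, and we show that it is false without one. We prove it for almost all values, which is the convention of [3]. For fixed $q$ we also prove it for all values, by adding a verification step with the same order of cost.

### B. Related Work

The algorithm in [1] descends from the peeling algorithms of [2]–[4], and was extended to mixed alphabets in [5]. Its proof is sketched for $\delta\le1/3$ and refers to [2] for the tree approximation, the expansion estimate and the remaining values of $\delta$. The analysis in [3] also splits at $1/3$, and uses differential equations followed by expansion.

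Stopping sets come from erasure decoding [6]. For independent hash functions there is a short union bound over them, familiar from invertible Bloom lookup tables [7], [8]. That bound is the closest predecessor of ours. It multiplies probabilities across the hash functions, so here it applies only when $B^C\le N$, that is, up to $\delta=1/3$. Ghazi et al. [9] peel a sparse random row–column graph in two dimensions, with constant failure probability.

Our tools are classical. Counting a spanning tree together with a few extra constraints goes back to the study of subcritical random graphs [10], and the count of connected sets is standard in work on the local lemma [11]. Our hash functions form a Reed–Solomon code over a ring [12], in the spirit of the Chinese remainder design of [4]. The fourth-moment calculation is the usual one for sets with few repeated differences [13], and the lower-tail inequality is Maurer's [14]. Random offsets are used to verify singletons in [1], [2], [15]. What is new, to our knowledge, is the combination of these tools into a proof for all $\delta<1$.

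Other algorithms handle arbitrary supports [16], [17]. They use different sampling schemes and decoders, and their guarantees do not imply those of $q$-SFT.

## II. Problem Statement

A query at $x$ returns $f[x]$ plus fresh $\mathcal{CN}(0,\sigma^2)$ noise. The goal is to recover $F$ exactly. We count queries and exact arithmetic operations, and let $N\to\infty$. The model is that of [1].

**Assumption 1.** The support $\mathcal S$ of $F$ is formed by $S$ independent uniform draws from $\mathbb Z_q^n$, where $S=O(N^\delta)$ for a fixed $\delta\in(0,1)$.

Repeated draws may be merged or redrawn. In either case $|\mathcal S|\le S$ and

$$\Pr(T\subseteq\mathcal S)\le (S/N)^{|T|}\qquad\text{for every }T\subseteq\mathbb Z_q^n. \tag{2}$$

If repeats are merged, this follows by assigning distinct draws to the points of $T$. If they are redrawn, the probability is $\prod_{0\le i<|T|}\frac{S-i}{N-i}$. Our recovery proofs use nothing else about the support.

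**Assumption 2** (noisy case only). The nonzero coefficients are uniform on $\mathcal X=\{\rho\zeta:\zeta^\kappa=1\}$. Both $\kappa$ and $\mathrm{SNR}=S\rho^2/\sigma^2$ are fixed.

As in [1], the number of bins $B=q^b$ is a sufficiently large constant multiple of $S$. We take

$$\eta S\le B=O(S),\qquad \eta\ge 48/(1-\delta).$$

For fixed $q$, the least power of $q$ above $\eta S$ qualifies. Theorem 1 also allows $q$ to grow, provided such a power exists.

## III. Analysis: Noiseless

Let $\sigma=0$. We recall the three stages of $q$-SFT and state one proposition about each.

### A. Subsampling and Aliasing

Group $c\in[C]$ has a matrix $M_c\in\mathbb Z_q^{n\times b}$ and offsets $d_{c,p}$, which are the rows of a matrix $D_c$. Write $h_c(k)=M_c^{\mathsf T}k$. For each $j\in\mathbb Z_q^b$ the algorithm computes

$$U_{c,p}[j]=\frac1B\sum_{\ell\in\mathbb Z_q^b}f[M_c\ell+d_{c,p}]\,\omega^{-\langle j,\ell\rangle}=\sum_{k:\,h_c(k)=j}F[k]\,\omega^{\langle d_{c,p},k\rangle}. \tag{3}$$

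The second equality follows from (1) and orthogonality of characters. The *bin* $(c,j)$ consists of the points $k$ with $h_c(k)=j$. Thus each point lies in $C$ bins, one per group.

We choose the parameters

$$n'=\min(n,3b),\qquad r=\lceil n'/b\rceil-1,\qquad m=\Big\lceil\frac{2b}{n'-b}\Big\rceil,\qquad C=rm+1,$$

and call the first $n'$ coordinates of $k$ its *prefix*.

Since $b/n\le\delta+o(1)$, we have $1\le b<n$ for large $N$, and so $r\in\{1,2\}$. If $r=1$, then $n'=n$, $m\le2b$ and $C\le 2n/(n-b)$. If $r=2$, then $n'-b\ge b+1$, so $m\le\min(2,b)$ and $C\le5$. In both cases, for large $N$,

$$C\le\frac6{1-\delta},\qquad B\ge8CS,\qquad C-1\le2b\le2^b. \tag{4}$$

The definition of $m$ gives

$$\big(S/q^{n'}\big)^m\le q^{-m(n'-b)}\le B^{-2}\le S^{-2}. \tag{5}$$

**Proposition 1.** There are matrices $M_1,\dots,M_C$ such that each $h_c$ is surjective and any $r+1$ of the values $h_1(k),\dots,h_C(k)$ determine the prefix of $k$.

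*Proof.* See Appendix A. ∎

We use these matrices from now on. By surjectivity, every bin has $N/B$ points.

### B. Bin Detection

The *residual set* of a bin consists of the support points in it that have not yet been subtracted. The bin is a zero-ton, singleton or multi-ton according as this set has zero, one or more points. We drop $c$ and $j$ from the notation.

The noiseless detector uses $D_c=I_n$ together with the zero offset, so $d_0=0$ and $d_p=e_p$ for $p\in[n]$. If all $U_p$ vanish, it declares a zero-ton. If $|U_0|,\dots,|U_n|$ are not all equal, it declares a multi-ton. Otherwise it reports the singleton $(\hat k,v)$ given by

$$\hat k_p=\arg_q(U_p/U_0),\qquad v=U_0.$$

Here $\arg_q(y)$ is the exponent of the power of $\omega$ closest in angle to $y$.

By (3), this rule is correct on zero-tons and singletons. It is also correct on multi-tons if $F$ is *nondegenerate*: for every $L\subseteq\mathcal S$ with $|L|\ge2$, the numbers

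$$\Big|\sum_{k\in L}F[k]\,\omega^{\langle d_p,k\rangle}\Big|,\qquad 0\le p\le n,$$

are not all equal.

**Proposition 2.** For every support, Lebesgue-almost every choice of real, or of complex, coefficient values is nondegenerate.

*Proof.* See Appendix B. For $q=2$ this observation is in [3]. ∎

Some condition of this kind is necessary. For $q=2$, a bin holding the two values $2$ and $\mathrm i$ has $|U_p|=\sqrt5$ for every $p$, and is mistaken for a singleton. Appendix G shows that no choice of matrices prevents the resulting failure. Corollary 1 below handles arbitrary values.

### C. Peeling Decoder

In each round the decoder lists the current singleton reports in a fixed order of the bins. For each listed $(k,v)$ with $k$ not yet recorded, it permanently sets $\hat F[k]=v$, subtracts this term from the $C$ bins of $k$, and runs the detector on those bins again. It stops when no singleton is reported. We abort a run that exceeds the stated operation count, which affects only failing runs.

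The *ideal run* is the run in which the detector always tells the truth. Its residual sets depend only on $\mathcal S$, and it makes at most $C(B+S)$ detector calls. By induction on the calls, a detector that answers correctly throughout the ideal run reproduces that run.

A *stopping set* is a nonempty set that meets no bin in exactly one point. When the ideal run ends, the unrecovered support points, if there are any, form a stopping set.

**Proposition 3.** Under Assumption 1, $\mathcal S$ contains a stopping set with probability $O(1/S)$.

*Proof.* See Appendix C. ∎

**Theorem 1 (Noiseless recovery).** Let Assumption 1 hold. Run $q$-SFT with the $C=O(1)$ matrices of Proposition 1, with $q^b=O(S)$ as above, and with $D_c=I_n$. With probability $1-O(1/S)$ over the support, the algorithm recovers every nondegenerate $F$ on that support exactly. It uses $O(Sn)$ samples and $O(Sn^2\log q)$ operations.

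*Proof.* See Appendix D. ∎

## IV. Analysis: Noise Robust

In this section $q$ is fixed. Each group uses $P_1$ independent uniform offsets $d_1,\dots,d_{P_1}$, drawn independently of $F$. Give $\mathbb C^{P_1}$ the normalized inner product $(u,w)=P_1^{-1}\sum_pu_p\overline{w_p}$ and the corresponding norm.

The signature $s_k=(\omega^{\langle d_p,k\rangle})_{p\in[P_1]}$ is then a unit vector. A bin with residual set $L$ shows

$$U=\sum_{k\in L}F[k]s_k+W,\qquad W\sim\mathcal{CN}(0,\nu^2I),\quad \nu^2=\sigma^2/B.$$

The following estimate says that a wrong description of a bin is unlikely to fit its observations.

**Proposition 4.** With probability at least $1-C/S$, the support has the following property. Fix any nonzero $\beta:\mathbb Z_q^n\to\mathbb C$ supported on the points of $\mathcal S$ in one bin and at most one further point. Then, over the random offsets,

$$\Pr\Big(\Big\|\sum_k\beta_ks_k\Big\|^2\le\frac12\sum_k|\beta_k|^2\Big)\le \exp\Big(-\frac{P_1}{24(m+1)}\Big).$$

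*Proof.* See Appendix E. ∎

Its first use is to remove the genericity condition from the noiseless theorem.

**Corollary 1.** In Theorem 1, add $P_1=\lceil48(m+1)\ln S\rceil=O(n)$ random offsets to each group. Accept a report $(\hat k,v)$ only if the new observations equal $vs_{\hat k}$. Then the same failure and complexity bounds hold for arbitrary coefficient values, even values that depend on the support.

*Proof.* Condition on an $F$ whose support has no stopping set and has the property in Proposition 4. This fixes the residual sets $L$ and the tentative reports along the ideal run. Correct reports always pass. For a wrong report, $\beta=F\mathbf 1_L-v\mathbf 1_{\{\hat k\}}$ is nonzero, so the report passes with probability at most $S^{-2}$. Only accepted reports affect the run, and there are $O(S)$ calls. The extra offsets change the costs by a constant factor. ∎

### A. Near-linear Time Robust Bin Detection

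Fix $\gamma\in(0,1)$ and put $\tau=\nu\sqrt{1+\gamma}$. The first robust detector of [1] has three steps.

1. Declare a zero-ton if $\|U\|\le\tau$.
2. Otherwise choose $\hat k$ in the bin to minimize $\|U-(U,s_k)s_k\|$, or equivalently to maximize $|(U,s_k)|$. Let $v$ be the point of $\mathcal X$ nearest to $(U,s_{\hat k})$.
3. Report $(\hat k,v)$ if $\|U-vs_{\hat k}\|\le\tau$. Otherwise declare a multi-ton.

### B. Sub-linear Time Robust Bin Detection

The second detector also uses the offsets $d_p+e_a$ for each $a\in[n]$. These give observations $U^{(a)}\in\mathbb C^{P_1}$ with noise $W^{(a)}$. In Step 2, it takes $\hat k_a$ to be the most frequent of the votes $\arg_q(U^{(a)}_p/U_p)$, $p\in[P_1]$. Everything else is unchanged.

The statement of [1, Theorem 2] writes the numbers of offsets as $n$ and $n^2$, while its proof takes $P_1$ to be a sufficiently large multiple of $n$. We follow the proof and display this constant.

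**Theorem 2 (Robust recovery).** Fix $q$ and let Assumptions 1 and 2 hold. Use the matrices of Proposition 1, with $\eta S\le q^b=O(S)$ and $P_1=Kn$ for sufficiently large constants $\eta$ and $K$. With either detector, $q$-SFT outputs $F$ with probability $1-O(1/S)$. The first detector requires $O(Sn)$ samples and $O(nq^n)$ operations. The second requires $O(Sn^2)$ samples and $O(Sn^3)$ operations.

*Proof.* See Appendix F. ∎

## V. Conclusion and Future Work

Once a few bins determine a frequency's prefix, the success of peeling follows from a count of connected sets. The guarantees of [1] leave the matrices and the ratio $B/S$ free, and our proof uses both freedoms. It does not give the sharp load thresholds that density evolution provides. It also relies on (2), so supports restricted to low degree remain outside its scope.

## Appendix

### A. Proof of Proposition 1

For each prime $p\mid q$, choose a monic irreducible polynomial of degree $b$ over $\mathbb F_p$. The Chinese remainder theorem gives a monic $g\in\mathbb Z_q[X]$ of degree $b$ that reduces to each of them. Identify $\mathbb Z_q^b$ with $R=\mathbb Z_q[X]/(g)$.

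By (4), there are distinct $\alpha_1,\dots,\alpha_{C-1}\in R$ with all coefficients in $\{0,1\}$. The difference of any two is nonzero in each field $R/pR$. Multiplication by this difference therefore has determinant prime to $q$, so the difference is a unit of $R$.

Cut the prefix of $k$ into blocks $u_0,\dots,u_r\in R$, padding the last block with zeros. Set

$$h_c(k)=u_0+u_1\alpha_c+\dots+u_r\alpha_c^r\qquad(c<C),$$

and let $h_C(k)$ be the last $b$ coordinates of the prefix. These maps are $\mathbb Z_q$-linear. The first $C-1$ are surjective because $u_0$ is free, and $h_C$ is a coordinate projection.

Any $r+1$ of the first $C-1$ values determine $u_0,\dots,u_r$, since the Vandermonde determinant is a product of units. If instead $h_C(k)$ is among the given values, it reveals $u_r$. The other $r$ values then determine $u_0,\dots,u_{r-1}$ in the same way. ∎

### B. Proof of Proposition 2

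Fix $L$, distinct points $k,k'\in L$, and a coordinate $p$ with $k_p\ne k'_p$. For the observations generated by $L$, the quantity $|U_p|^2-|U_0|^2$ is a polynomial in the real and imaginary parts of the values. It is nonzero even when restricted to real values, because the coefficient of $F[k]F[k']$ is then

$$2\cos\big(2\pi(k_p-k_p')/q\big)-2\ne0.$$

So it vanishes only on a null set. There are finitely many sets $L$. ∎

### C. Proof of Proposition 3

We may assume that the support points have distinct prefixes. This is automatic if $n'=n$. Otherwise $n'=3b$, and by (2) it fails with probability at most $N(N/B^3)(S/N)^2\le1/S$. By Proposition 1, two support points then share at most $r$ bins.

Join two points of $\mathbb Z_q^n$ by an edge if they share a bin. This fixed graph has degrees at most $\Delta=CN/B$. Say that a set $A$ *pins* a point $k\notin A$ if at least $r+1$ of the bins of $k$ meet $A$.

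**A stopping set contains a connected set and $m$ points that it pins.** Let $T\subseteq\mathcal S$ be a stopping set. Each connected component of $T$ is also a stopping set, so we may take $T$ connected.

Every point of $T$ shares each of its $rm+1$ bins with another point of $T$, and shares at most $r$ bins with any single point. In particular, $|T|>m$. Starting from a spanning tree of $T$, delete a leaf $m$ times. This leaves a nonempty connected set $A$.

A deleted point shares at most $r(m-1)$ bins with the other deleted points. Hence at least $rm+1-r(m-1)=r+1$ of its bins meet $A$. So $A$ pins all $m$ deleted points.

**Such configurations are rare.** The graph has at most $N(4\Delta)^{t-1}$ connected sets of size $t$. Indeed, a depth-first walk around a spanning tree is specified by its starting point, by which of its $2(t-1)$ steps go forward, and by a neighbor for each of the $t-1$ forward steps.

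A set of size $t$ meets at most $Ct$ bins, and any $r+1\le3$ bins of a point determine its prefix. The set therefore pins at most $(Ct)^3N/q^{n'}$ points.

By (2), (4) and (5), the probability that $\mathcal S$ contains a connected set and $m$ points pinned by it is at most

$$\begin{aligned}
\sum_{t\ge1}N(4\Delta)^{t-1}\Big(\frac{(Ct)^3N}{q^{n'}}\Big)^m\Big(\frac SN\Big)^{t+m}
&=S\Big(\frac S{q^{n'}}\Big)^m\sum_{t\ge1}\Big(\frac{4CS}B\Big)^{t-1}(Ct)^{3m}\\
&\le\frac1S\sum_{t\ge1}2^{1-t}(Ct)^{3m}.
\end{aligned}$$

Since $m<C\le6/(1-\delta)$, the last series is bounded in terms of $\delta$ alone. ∎

### D. Proof of Theorem 1

For nondegenerate $F$ the detector makes no mistake, so the algorithm follows the ideal run. By Proposition 3, this run recovers every coefficient with probability $1-O(1/S)$.

The number of samples is $C(n+1)B=O(Sn)$, and the query points can be formed in $O(Bn^2)$ operations. A length-$q$ Fourier transform takes $O(q\log q)$ operations for every $q$ [18], so a transform on $\mathbb Z_q^b$ takes $O(B\log B)$. The $C(n+1)$ transforms in (3) thus cost $O(Sn^2\log q)$.

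Each of the $O(S)$ detector calls costs $O(n)$. Each of the at most $S$ peeling steps costs $O(n^2\log q)$, including the evaluation of the $h_c$ and the search-tree operations on recorded frequencies. ∎

### E. Proof of Proposition 4

**Differences rarely repeat within a bin.** Consider the event that some bin contains $m+1$ disjoint pairs $\{k,k+z\}\subseteq\mathcal S$ with a common $z\ne0$. There are $CB$ bins. Given the bin, there are at most $N/B$ choices for $z$ and for each $k$. By (2) and (5), the event has probability at most

$$CB\Big(\frac NB\Big)^{m+2}\Big(\frac SN\Big)^{2m+2}=CS\Big(\frac SB\Big)^{m+1}\Big(\frac SN\Big)^m\le\frac CS.$$

Suppose it does not occur, and fix a bin and $z\ne0$. The pair $\{k,k+z\}$ can meet $\{k',k'+z\}$ only if $k'\in\{k,k\pm z\}$. Choosing disjoint pairs greedily shows that there are at most $3m$ points $k$ for which $k$ and $k+z$ are both support points in the bin. One further point adds at most two such $k$. Hence the sum

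$$\Gamma_z=\sum_k\beta_{k+z}\overline{\beta_k}$$

has at most $3m+2$ nonzero terms.

**The fourth moment is bounded.** Normalize so that $\sum_k|\beta_k|^2=1$, and put

$$Y_p=\Big|\sum_k\beta_k\omega^{\langle d_p,k\rangle}\Big|^2=\sum_z\Gamma_z\,\omega^{\langle d_p,z\rangle}.$$

Orthogonality gives $\mathbb E Y_p=\Gamma_0=1$. Together with Cauchy–Schwarz, it also gives

$$\mathbb EY_p^2=\sum_z|\Gamma_z|^2\le1+(3m+2)\sum_{z\ne0}\sum_k|\beta_{k+z}|^2|\beta_k|^2\le V,\qquad V:=3(m+1).$$

Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we have $\mathbb Ee^{-\lambda Y_p}\le e^{-\lambda+\lambda^2V/2}$ for $\lambda>0$. The $Y_p$ are independent, so Markov's inequality with $\lambda=1/(2V)$ yields

$$\Pr\Big(\frac1{P_1}\sum_pY_p\le\frac12\Big)\le e^{P_1(-\lambda/2+\lambda^2V/2)}=e^{-P_1/(8V)}.\qquad∎$$

### F. Proof of Theorem 2

Increase $\eta$ if necessary so that $\eta\ge32q^2\kappa^2/\mathrm{SNR}$. Since $\tau^2\le2\rho^2/(\eta\,\mathrm{SNR})$, this gives

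$$\tau\le\frac{\rho}{4q\kappa}. \tag{6}$$

Let $\mathcal Y=\{0\}\cup\{\rho\zeta:\zeta^{4\kappa}=1\}$, which contains $\mathcal X$. Distinct points of $\mathcal Y$ are at distance at least $\min\{\rho,\,2\rho\sin(\pi/(4\kappa))\}\ge\rho/\kappa$.

Condition on an $F$ whose support has no stopping set and has the property in Proposition 4. This excludes probability $O(1/S)$, and it fixes the residual sets of the ideal run independently of the offsets and the noise. Consider the following two events.

- **(a)** In every bin, each noise vector $W$ or $W^{(a)}$ has norm at most $\tau$.
- **(b)** For every call of the ideal run, with residual set $L$, and all $k'\in\mathbb Z_q^n$ and $v\in\mathcal Y$, the vector $\beta=F\mathbf 1_L-v\mathbf 1_{\{k'\}}$ satisfies $\|\sum_k\beta_ks_k\|^2\ge\frac12\sum_k|\beta_k|^2$.

The variables $|W_p|^2/\nu^2$ are independent exponentials of mean one. By Chernoff's bound, each condition in (a) fails with probability at most $((1+\gamma)e^{-\gamma})^{P_1}$. Each condition in (b) is trivial if $\beta=0$, and otherwise fails with probability $e^{-\Omega(P_1)}$ by Proposition 4. There are $O(N^2)$ conditions in all. For large $K$, both events therefore hold with probability $1-O(1/N)$.

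Assume that they hold. We show that both detectors answer every call of the ideal run correctly, which proves recovery.

**Verification.** We have $U-vs_{k'}=\sum_k\beta_ks_k+W$. If $\beta=0$, this vector has norm at most $\tau$. If $\beta\ne0$, some entry of $\beta$ is a nonzero difference of two points of $\mathcal Y$, so (a), (b) and (6) give

$$\|U-vs_{k'}\|\ge\frac{\rho}{\sqrt2\,\kappa}-\tau>\tau.$$

Thus Step 1, which is the case $v=0$, accepts exactly the zero-tons. Step 3 accepts exactly the correct reports. It remains to check that Step 2 finds $(k,F[k])$ when $L=\{k\}$.

**Near-linear search.** Let $k'\ne k$. Applying (b) with $v=\zeta F[k]$ gives $\|s_k-\zeta s_{k'}\|^2\ge1$ for each $\zeta\in\{\pm1,\pm\mathrm i\}$. The real and imaginary parts of $(s_k,s_{k'})$ therefore lie in $[-1/2,1/2]$. Hence

$$|(U,s_{k'})|\le\rho/\sqrt2+\tau<\rho-\tau\le|(U,s_k)|,$$

and $\hat k=k$.

**Sub-linear search.** Fix $a\in[n]$. By (a) and (6), at most a fraction $(q\tau/\rho)^2\le1/16$ of the entries of $W$ have modulus at least $\rho/q$. The same holds for $W^{(a)}$.

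So for at least $7/8$ of the indices $p$, both noise terms have modulus below $\rho/q\le\rho\sin(\pi/(2q))$. Each then changes the phase of its observation by less than $\pi/(2q)$, and the vote $\arg_q(U_p^{(a)}/U_p)$ equals $k_a$. Again $\hat k=k$.

**Value.** We have $|(U,s_k)-F[k]|\le\tau<\rho/(2\kappa)$, so rounding to $\mathcal X$ returns $F[k]$.

**Cost.** The first detector uses $CP_1B=O(Sn)$ samples. Tabulate $h_c(k)$ and $D_ck$ for all $k$, obtaining each entry from an earlier one by adding a matrix column. This takes $O(nN)$ operations. Each of the $O(B)$ detector calls then costs $O(nN/B)$. The transforms and subtractions cost $O(Sn^2)=O(nN)$.

The second detector uses $CP_1(n+1)B=O(Sn^2)$ samples. Forming the queries and computing the transforms costs $O(Sn^3)$. Each of the $O(S)$ detector calls and peeling steps costs $O(n^2)$. ∎

### G. The Noiseless Test Needs a Condition on the Values

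This appendix is not used in the recovery proofs. Let $q=2$, $S\to\infty$, $C=O(1)$ and $B=O(S)$, and allow arbitrary matrices $M_c$. Draw the support as in Assumption 1, redrawing repeats. Give the first point $k$ the value $2$ and all other points the value $\mathrm i$. We claim that the algorithm of Section III fails with probability bounded away from zero.

A multi-ton has $U_0\notin\{0,2,\mathrm i\}$, so recording its report is a permanent error. A successful run therefore uses $S$ true singletons, all in different bins. Let $H_c=\ker h_c$, and number the groups so that $H_1$ is smallest. Success is impossible unless $CN/|H_1|\ge S$. We may thus assume

$$N/B\le|H_1|\le CN/S.$$

If $H_c\ne H_1$, then $H_c\cap H_1$ is a proper subgroup of $H_c$, so $|H_c\setminus H_1|\ge|H_1|/2$.

Consider the event that $k+H_1$ contains exactly one further support point, and that $k+(H_c\setminus H_1)$ contains a support point whenever $H_c\ne H_1$. Until one of these sets is hit, each new draw hits it with conditional probability $\Omega(1/S)$. Each new draw hits $k+H_1$ with conditional probability $O(1/S)$. Splitting the draws into $C$ nearly equal batches, one for each required hit, shows that the event has probability $\Omega(1)$.

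On this event, $k$ initially lies in no singleton. Its bin in group 1 has observations $U_p=2(-1)^{k_p}\pm\mathrm i$, all of modulus $\sqrt5$, with

$$\operatorname{Re}(U_p/U_0)=\frac{4(-1)^{k_p}\pm1}{5}.$$

This bin reports $(k,2+\mathrm i)$. Every first-round report for $k$ comes from a multi-ton, and one of them is recorded. Hence $\hat F[k]\ne F[k]$. ∎
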